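# ESTIMATION OF A JUMP IN A DERIVATIVE WHEN THE ERROR LAW IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

The location and size of a single jump in a derivative of a regression function are estimated from equally spaced data with independent, identically distributed errors of unknown law. The order of the derivative and the Hölder exponent away from the jump are known. One estimator attains the Gaussian minimax rate under every fixed error law, and a strictly faster rate whenever the Fisher information is infinite. It attains the minimax rate of the problem with known law, without logarithmic loss, if the law has finite Fisher information, has an atom, or satisfies growth, crossing and moment conditions that hold for all log-concave densities. Given a bound on the constants of the function class, an associated confidence rectangle has finite-sample coverage under every error law, and its sides shrink at the same rates.

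*AMS Subject Classification:* Primary 62G20; Secondary 62G05, 62G15.

*Key words and phrases:* Change-point, kink, Hellinger distance, minimax rate, distribution-free confidence set.

## 1. Introduction.

This article concerns the accuracy with which a kink, or jump in a derivative of an otherwise smooth function, can be located, and how that accuracy depends on the law of the errors. Müller (1992) studied kinks with one-sided kernels. Eubank and Speckman (1994) considered a jump in the first derivative of a piecewise $C^2$ function, with errors of finite variance. They obtained asymptotically normal estimators of its location and size, with errors $O_p(n^{-2/5})$ and $O_p(n^{-1/5})$. Minimax rates in Gaussian white noise are due to Goldenshluger, Tsybakov and Zeevi (2006), and a kernel implementation to Cheng and Raimondo (2008). Bengs and Holzmann (2019) treated kinks of any order, giving optimal rates, joint asymptotic normality and confidence sets that adapt to smoothness over subsets of Hölder classes. The rates in these papers are those of Gaussian noise. We show that they are minimax exactly when the error law has finite Fisher information, and that faster rates can be attained without knowing the law.

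The data are
$$z_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where $n\ge3$ and the $\varepsilon_i$ are independent with an unknown common law $F$. No moment, symmetry or density is assumed unless stated. Fix an integer $\nu\ge1$ and a real number $s>\nu$, and let $d$ be the largest integer less than $s$. The regression function has the form
$$g(t)=f(t)+Q(t-\tau)1\{t\ge\tau\},\qquad Q(x)=\sum_{k=\nu}^d\beta_kx^k/k!, \tag{2}$$
and $\beta=\beta_\nu$ is the size of the kink. For $L\ge3$, let $\mathcal G(L)$ consist of the functions (2) on $[0,1]$ with $1/L\le\tau\le1-1/L$ and
$$|f^{(d)}(x)-f^{(d)}(y)|\le L|x-y|^{s-d},\qquad \max_k|\beta_k|\le L,\qquad|\beta|\ge1/L. \tag{3}$$
Every function admitted by Eubank and Speckman lies in some $\mathcal G(L)$ with $\nu=1$ and $s=2$. The class is invariant under adding constants, so the centering of $F$ is immaterial.

Let $F_\theta$ be the law of $\varepsilon_1+\theta$, and put
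$$H^2(\theta)=\int\big(\sqrt{dF_\theta}-\sqrt{dF}\big)^2,\qquad\bar H(\delta)=\sup_{|\theta|\le\delta}H(\theta),$$
$$h_n=\inf\{h>0:\ nh\bar H^2(h^s)\ge1\}. \tag{4}$$
Even when $F$ is known, $\tau$ and $\beta$ cannot be estimated uniformly over $\mathcal G(L)$ at rates faster than $h_n^{s-\nu+1}$ and $h_n^{s-\nu}$. Section 2 defines an estimator that depends only on $\nu$ and $s$. It attains these rates for a class of laws specified in Section 3. For $\nu=1$ and $s=2$, the resulting minimax rates include the following.

| Error law | Order of $H^2(\theta)$ as $\theta\downarrow0$ | Rate for $\tau$ | Rate for $\beta$ |
|---|---|---|---|
| Finite Fisher information (e.g. normal, Cauchy) | $\theta^2$ | $n^{-2/5}$ | $n^{-1/5}$ |
| Triangular | $\theta^2\log(1/\theta)$ | $(n\log n)^{-2/5}$ | $(n\log n)^{-1/5}$ |
| Uniform, exponential, truncated normal | $\theta$ | $n^{-2/3}$ | $n^{-1/3}$ |
| Gamma with shape $a<2$ | $\theta^a$ | $n^{-2/(2a+1)}$ | $n^{-1/(2a+1)}$ |
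| Any law with an atom | $1$ | $n^{-2}$ | $n^{-1}$ |

Irregular errors are known to help in other problems; see Ibragimov and Has'minskii (1981) for parametric models. Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak, Meister and Reiß (2014) study the regression function itself when the irregularity is at an endpoint of the error law. For a location parameter, Compton and Valiant (2025) attain the Hellinger bound up to logarithms under unknown mixtures of symmetric log-concave laws, and show that symmetry and unimodality do not suffice. Wang and Gao (2026) study instance-optimal location estimation, and Compton and Schramm (2026) linear regression, under symmetric log-concave laws. Young, Shah and Samworth (2026) adapt local polynomials to the error law through an estimated score. The results here concern a nonlinear functional with an infinite-dimensional nuisance. They need neither symmetry nor knowledge of where the law is irregular.

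Several ingredients are borrowed. Building estimators from robust tests goes back to Le Cam (1973) and Birgé (1983). The test function in Lemma 1(d) is a quantized form of that of Baraud and Birgé (2018), and the use of likelihood ratios with simple level sets follows Compton and Valiant (2025). Calibration on regions without a kink resembles the placebo method of Ganong and Jäger (2018). Intersecting confidence sets is the device of Lepski (1990) and Goldenshluger and Nemirovski (1997). Our main step is to plant artificial kinks in the data, together with every permitted smooth perturbation. This bounds the error of a procedure at the true kink without estimating $F$.

## 2. Planted Kinks and Estimation of the Change-point.

Let $m=2^{j_1}$ be the largest power of two not exceeding $n^{(2s+1)/(2s+2)}$, and set $w=m/n$. A *window* is a half-open subinterval of $(0,1]$ of length $5w$ whose left endpoint is a multiple of $w/2$. When working in one window we translate it to $(0,5w]$. Its data then form a vector $y\in\mathbb R^{5m}$, and functions are identified with their values at the design points when added to $y$.

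**Rules.** Let $\Phi(K)$ be the set of piecewise affine functions on $\mathbb R$, possibly discontinuous, that have at most $K$ breakpoints and are constant on the two unbounded pieces. All breakpoints, slopes and intercepts must be at most $e^K$ in absolute value. Put $\kappa_\delta(x)=\delta^{-1}(1-|x|/\delta)_+$. With $K=\log^3n$, let $\Psi$ be a smallest $1/2$-net, in supremum norm, of
$$\{\phi*\kappa_\delta:\ \phi\in\Phi(K),\ e^{-K}\le\delta\le1\},$$
chosen from this set. These functions depend on $O(K)$ parameters, with ranges and Lipschitz constants $e^{O(K)}$. Hence $\log|\Psi|=O(\log^6n)$.

For $0\le j\le j_1$, divide the window into half-open *cells* $((a-1)w_j,aw_j]$ of length $w_j=2^j/n$. For $t\in(2w,3w]$, let $D_j^-(t)$ and $D_j^+(t)$ be the cells two places to the left and right of the one containing $t$. A *candidate* is a triple $(t,P_-,P_+)$, where $t\in(2w,3w]$ and $P_\pm$ are polynomials of degree at most $d$ such that
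$$(P_+-P_-)^{(\nu-1)}(t)=0,\qquad b:=(P_+-P_-)^{(\nu)}(t)\in[-n,n].$$

A *rule* $T$ consists of a level $j_0\le j_1$, a power of two $G\le2^{j_0}$, and sets $\Psi_j\subset\Psi$, $j_0\le j\le j_1$, each with at most $\log n$ elements. Split each cell into $G$ equal *blocks*. The rule accepts a candidate if
$$\sum_{t_i\in B}\psi\big(y_i-P_\pm(t_i)\big)<0 \tag{5}$$
for both signs, all $j_0\le j\le j_1$, all blocks $B$ of $D_j^\pm(t)$ and all $\psi\in\Psi_j$. Its output $T(y)$ is the pair of infima of $t$ and $b$ over accepted candidates, or $(3w,0)$ if none is accepted. The set $\mathcal T$ of rules satisfies $\log|\mathcal T|=O(\log^8n)$.

**Choice of a rule.** Measure error by
$$\varrho\big((t,b),(\tau,\beta)\big)=\max\big\{|t-\tau|^{1/(s-\nu+1)},\ |b-\beta|^{1/(s-\nu)}\big\}.$$
For $2m<i\le3m$, let $\mathcal U_i(\lambda)$ be the set of functions $u$ on $[0,5w]$ of the form (2) that satisfy (3) with $L=\lambda$ and have $\tau_u\in(t_{i-1},t_i]$. Define
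$$W(T,i,\lambda;y)=\sup_{u\in\mathcal U_i(\lambda)}\varrho\big(T(y+u),(\tau_u,\beta_u)\big).$$
Condition (5) is open in $y$, so $T$ is Borel. The projection theorem then makes $W$ universally measurable, which suffices below.

Fix an integer $\ell\ge3$, and put $N=\lfloor1/(10\ell w)\rfloor$. Let $y^{(1)},\dots,y^{(N)}$ be the data in the $N$ disjoint *training windows* that make up $(0,5wN]$. Let $\rho(T)$ be the least $\rho\ge0$ such that
$$\#\{a\le N:\ W(T,i,2\ell;y^{(a)})>\rho\}\le N/\ell^2\quad\text{for every }i. \tag{6}$$
Let $\hat T$ minimize $\rho(T)$. Here and below, ties are broken in a fixed order.

**Choice of a window.** Let $q$ be the least odd integer greater than $d$. Put $k=\lceil n^{2s/(2s+1)}\rceil$, $k'=\lceil k/4\rceil$ and $v=k/n$. For any data vector, and whenever the indices are available, define
$$\nabla y_i=\sum_{a=0}^q(-1)^{q-a}\binom qa y_{i+ak},\qquad U_i(y)=\frac1{k'}\sum_{r=i}^{i+k'-1}\arctan(\nabla y_r).$$
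The pilot estimate $\tilde\tau$ is the point $t_i$ maximizing $|U_i(z)|$. Set
$$\Gamma(\lambda;y)=\inf_{u\in\bigcup_i\mathcal U_i(\lambda)}\ \max_{r:\,|t_r-\tau_u|<w/8}|U_r(y+u)|.$$
The pilot is *confirmed* if
$$|U_i(z)|<\min_{a\le N}\Gamma(2\ell;y^{(a)})\quad\text{whenever }|t_i-\tilde\tau|\ge w/8. \tag{7}$$

**The rectangle and the estimator.** Suppose that
$$16(q+1)k<m,\qquad N\ge2\ell^4\log(2m\ell^2|\mathcal T|), \tag{8}$$
and that the pilot is confirmed. Apply $\hat T$ to the window whose center is nearest to $\tilde\tau$, and translate the output back to $[0,1]$. Put $\hat\rho_\ell=\rho(\hat T)$, and let $C_\ell$ be the rectangle of pairs whose $\varrho$-error from this output is at most $\hat\rho_\ell$. If (8) or (7) fails, put $\hat\rho_\ell=\infty$ and $C_\ell=\mathbb R^2$.

For fixed $\ell$, (8) holds for all large $n$, since $w\asymp n^{-1/(2s+2)}$. For fixed $n$, it fails for all large $\ell$. There is therefore a least $\hat\ell\ge3$ for which $\bigcap_{\ell\ge\hat\ell}C_\ell$ is nonempty. We define $(\hat\tau,\hat\beta)$ to be the point of this intersection nearest the origin.

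## 3. The Main Results.

The Fisher information of an arbitrary law is
$$I(F)=\sup\Big\{\frac{(E\psi'(\varepsilon_1))^2}{E\psi^2(\varepsilon_1)}:\ \psi\in C_c^1(\mathbb R),\ E\psi^2(\varepsilon_1)>0\Big\}\in(0,\infty].$$
By Huber (1981, Chapter 4, Theorem 4.2), it is finite if and only if $F$ has an absolutely continuous density $p$ with $\int(p')^2/p<\infty$, and it then equals this integral.

For a law with density $p$ we use two conditions.

**(A1)** There are $\alpha,\theta_0>0$ and $B_0\ge1$ such that $H(\theta')\le B_0(\theta'/\theta)^\alpha H(\theta)$ for $0<\theta'\le\theta\le\theta_0$.

**(A2)** There is $k_0$ such that $\{x:p(x-\theta)>cp(x)\}$ is a union of at most $k_0$ intervals for all $c>1$ and all sufficiently small $|\theta|$. Also, $E|\varepsilon_1|^\gamma<\infty$ for some $\gamma>0$.

Let $\mathcal F_0$ be the class of laws that have finite Fisher information, or have an atom, or satisfy both (A1) and (A2).

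**THEOREM 1.** *Let $\ell\ge3$ be an integer.*

*(a) For every $n$, every $F$ and every $g\in\mathcal G(\ell)$,*
$$P\{(\tau,\beta)\in C_\ell\}\ge1-5/\ell^2.$$

*(b) For fixed $F$, uniformly over $g\in\mathcal G(\ell)$,*
$$\hat\rho_\ell=\begin{cases}O_p(n^{-1/(2s+1)})&\text{for every }F,\\ o_p(n^{-1/(2s+1)})&\text{if }I(F)=\infty,\\ O_p(h_n)&\text{if }F\in\mathcal F_0.\end{cases}$$

Section 4 contains the proof. The rates of the estimator follow directly.

**THEOREM 2.** *Fix $F$ and $L$. Uniformly over $g\in\mathcal G(L)$,*
$$\hat\tau-\tau=O_p\big(n^{-(s-\nu+1)/(2s+1)}\big),\qquad\hat\beta-\beta=O_p\big(n^{-(s-\nu)/(2s+1)}\big). \tag{9}$$
*If $I(F)=\infty$, then (9) holds with $o_p$ in place of $O_p$. If $F\in\mathcal F_0$, then*
$$\hat\tau-\tau=O_p(h_n^{s-\nu+1}),\qquad\hat\beta-\beta=O_p(h_n^{s-\nu}). \tag{10}$$

PROOF OF THEOREM 2. Take any integer $\ell\ge L$. By Theorem 1(a), with probability at least $1-5/(\ell-1)$ the true pair lies in every $C_{\ell'}$ with $\ell'\ge\ell$. On that event $\hat\ell\le\ell$, so the estimator also lies in $C_\ell$. Thus
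$$|\hat\tau-\tau|\le2\hat\rho_\ell^{\,s-\nu+1},\qquad|\hat\beta-\beta|\le2\hat\rho_\ell^{\,s-\nu}.$$
Since $\ell$ can be arbitrarily large, Theorem 1(b) gives all three assertions. ∎

**THEOREM 3.** *There is $c=c(\nu,s)>0$ such that, for every $F$ and all large $n$,*
$$\inf_{\tau^*}\sup_{g\in\mathcal G(3)}P\{|\tau^*-\tau|\ge ch_n^{s-\nu+1}\}\ge\tfrac14,\qquad\inf_{\beta^*}\sup_{g\in\mathcal G(3)}P\{|\beta^*-\beta|\ge ch_n^{s-\nu}\}\ge\tfrac14.$$
*The infima are over all estimators, including those that use $F$. If $I(F)<\infty$, then $h_n\asymp n^{-1/(2s+1)}$.*

REMARK 1. By Theorems 2 and 3, the rates (9) are minimax under $F$ if and only if $I(F)<\infty$. The rates (10) are minimax for every $F\in\mathcal F_0$.

REMARK 2. Every log-concave density belongs to $\mathcal F_0$. Its likelihood ratios are monotone and its moments are finite, which gives (A2). By Prékopa's theorem that marginals of log-concave functions are log-concave, $-\log\{1-H^2(\theta)/2\}$ is convex in $\theta$. It vanishes at zero and lies between $H^2/2$ and $H^2$ when $H\le1$. Hence (A1) holds with $\alpha=1/2$ and $B_0=\sqrt2$.

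Condition (A1) also holds whenever $H^2(\theta)\asymp|\theta|^a$ with $a>0$. For a gamma law of shape $a<2$ and small $\theta>0$,
$$c\theta^a\le H^2(\theta)\le C\Big(\theta^a+\theta^2\int_\theta^1x^{a-3}dx\Big)=O(\theta^a).$$
Its likelihood ratios are monotone on the common support, so (A2) holds as well.

Some restriction beyond (A1) is necessary, and only because $F$ is unknown.

**THEOREM 4.** *(a) If $F$ is known and has a density satisfying (A1), there is an estimator for which (10) holds uniformly over each $\mathcal G(L)$.*

*(b) There are $c>0$ and a family of densities on $[0,1]$, each satisfying (A1) and having $h_n\asymp n^{-2/(s+2)}$, with the following property. For any sequence of estimators $\tau_n^*$, some member of the family gives*
$$\limsup_{n\to\infty}\sup_{g\in\mathcal G(3)}P\big\{|\tau_n^*-\tau|\ge cn^{-6(s-\nu+1)/(4s+5)}\big\}\ge\tfrac14.$$

Since $s>1$, we have $6/(4s+5)<2/(s+2)$, so the loss in (b) is a power of $n$. Theorems 3 and 4 are proved in Section 4.

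REMARK 3. We obtain no limiting distribution; Theorem 1 provides for inference in its place. Coverage is uniform in $F$, whereas the rates are for each fixed $F$. The construction uses exhaustive search and is trivial until (8) holds. No claim is made about computation or about accuracy at moderate sample sizes.

## 4. Proofs of Main Results.

Write $\varepsilon$ for a variable with law $F$. Let $0<\eta\le1/4$, and let $J$ be positive and nondecreasing on $(0,\infty)$. Call $F$ *$(\eta,J)$-separable* if, for every sufficiently small $\theta\ne0$, there is $\phi_\theta\in\Phi(\log^2|\theta|)$ such that, for all $|\zeta|\le\eta|\theta|$,
$$\begin{gathered}E\phi_\theta(\varepsilon+\zeta)\le-1,\qquad E\phi_\theta(\varepsilon+\theta+\zeta)\ge1,\\ \max\{\operatorname{Var}\phi_\theta(\varepsilon+\zeta),\ \operatorname{Var}\phi_\theta(\varepsilon+\theta+\zeta)\}\le1/J(|\theta|).\end{gathered} \tag{11}$$

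**LEMMA 1.** *(a) Every $F$ is $(1/4,c_F\theta^2)$-separable for some $c_F>0$, with $\theta\phi_\theta$ nondecreasing. Moreover, $H(\theta)\ge c_F'|\theta|$ near zero for some $c_F'>0$.*

*(b) If $0<I_0<I(F)$, then $F$ is $(1/4,I_0\theta^2/64)$-separable.*

*(c) If $F$ has an atom of mass $\pi_0$, it is $(1/4,\pi_0^2/4)$-separable.*

*(d) Under (A1) and (A2), $F$ is $(\eta,\bar H^2/(1024B_0^2))$-separable, where $\eta=\min\{1/4,(48B_0)^{-1/\alpha}\}$.*

PROOF. Suppose that $\varphi$ is a fixed bounded function with finitely many affine pieces. Suppose also that, near zero, $\mu(\zeta)=E\varphi(\varepsilon+\zeta)$ has difference quotients at least $1/2$, and $E\varphi^2(\varepsilon+\zeta)\le V$. Then
$$\phi_\theta=(8/\theta)\{\varphi-\mu(\theta/2)\}$$
belongs to $\Phi(\log^2|\theta|)$ for small $\theta$. It satisfies (11) with $\eta=1/4$ and $J=\theta^2/(64V)$.

For (a), take $\varphi(x)=\max\{-M,\min(x,M)\}$, where $P(|\varepsilon|<M-1)\ge1/2$. Total variation distance is at most Hellinger distance, so also
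$$|\theta|/2\le|\mu(\theta)-\mu(0)|\le2MH(\theta).$$

For (b), choose $\psi\in C_c^1$ with $E\psi'(\varepsilon)=1$ and $E\psi^2(\varepsilon)<1/I_0$. A sufficiently fine piecewise linear interpolant $\varphi$ has $E\varphi^2(\varepsilon)<1/I_0$ and $|\varphi'-\psi'|\le1/4$ off its knots. Near zero, continuity gives $E\psi'(\varepsilon+\zeta)\ge3/4$ and $E\varphi^2(\varepsilon+\zeta)\le1/I_0$. The first paragraph therefore applies.

For (c), let the atom be at $x_0$, and take
$$\phi_\theta(x)=(4/\pi_0)1\{|x-x_0-\theta|\le|\theta|/2\}-3.$$
Under the shift $\theta+\zeta$, the indicator has mean at least $\pi_0$. Under the shift $\zeta$, its mean is at most $P(0<|\varepsilon-x_0|\le2|\theta|)$, which is below $\pi_0/2$ for small $\theta$. The variances are at most $4/\pi_0^2$.

For (d), write $p_\theta=p(\cdot-\theta)$, $H=H(\theta)$ and
$$S=\sqrt{p_\theta}+\sqrt p,\qquad\omega=(\sqrt{p_\theta}-\sqrt p)/S,$$
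with $0/0=0$. Then $|\omega|\le1$, $\int\omega^2S^2=H^2$ and $p_\theta-p=\omega S^2$. For $1\le r\le\lceil2\log_2(1/|\theta|)\rceil$, set $\varphi=2^{-r}\operatorname{sign}\omega$ on
$$\{2^{-r}<|\omega|\le2^{1-r}\}\cap\{|x|\le|\theta|^{-4/\gamma}\},$$
and set $\varphi=0$ elsewhere. By (A2), applied to $\pm\theta$, this is a step function with $O(\log(1/|\theta|))$ steps. The omitted region contributes $O(\theta^4)$ to $\int\omega^2S^2$, by $\int S^2\le4$ and the moment condition. By (a), this is at most $H^2/2$ for small $\theta$. Consequently,
$$\int\varphi(p_\theta-p)\ge H^2/4,\qquad\|\varphi\sqrt p\|_2\le H,\qquad\|\varphi\sqrt{p_\theta}\|_2\le H. \tag{12}$$

For $|\zeta|\le\eta|\theta|$, condition (A1) gives $\|\sqrt{p_\zeta}-\sqrt p\|_2\le H/48$. Thus $\|\varphi\sqrt{p_\zeta}\|_2\le2H$, and by the Cauchy–Schwarz inequality,
$$\Big|\int\varphi(p_\zeta-p)\Big|\le(H/48)(3H)=H^2/16.$$
The same bounds hold for $p_{\theta+\zeta}$ and $p_\theta$. It follows that
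$$\phi_\theta=16H^{-2}\Big\{\varphi-\tfrac12\int\varphi(p+p_\theta)\Big\}$$
satisfies the mean inequalities in (11), with variances at most $1024/H^2$. Its values are $O(\theta^{-2})$, so it lies in $\Phi(\log^2|\theta|)$ for small $\theta$. Finally, (A1) gives $\bar H(|\theta|)\le B_0H$. ∎

The next lemma shows that a smoothed test works simultaneously for all slowly varying shifts.

**LEMMA 2.** *Let $\phi$ be bounded and measurable. Suppose that $E\phi(\varepsilon+\zeta)\ge1$ and $\operatorname{Var}\phi(\varepsilon+\zeta)\le V$ whenever $|\zeta-\theta|\le3\delta$. Outside an event of probability at most $5184V/r$,*
$$\frac1r\sum_{i=1}^r(\phi*\kappa_\delta)(\varepsilon_i+\zeta_i)>\frac12$$
*for all sequences with $|\zeta_i-\theta|\le2\delta$ and $\sum_{i<r}|\zeta_{i+1}-\zeta_i|\le2\delta$.*

PROOF. The sum equals
$$\int_{\theta-3\delta}^{\theta+3\delta}\sum_i\kappa_\delta(\zeta-\zeta_i)\phi(\varepsilon_i+\zeta)\,d\zeta.$$
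Replacing each $\phi(\varepsilon_i+\zeta)$ by its mean gives at least $r$. Let $S^*(\zeta)$ be the largest absolute partial sum of the centered variables. The weights $\kappa_\delta(\zeta-\zeta_i)$ are at most $1/\delta$ and have total variation in $i$ at most $2/\delta$. Summation by parts therefore bounds the absolute value of the centered contribution, for every permitted sequence, by
$$Z=\frac3\delta\int_{\theta-3\delta}^{\theta+3\delta}S^*(\zeta)\,d\zeta.$$
The inequalities of Doob and Minkowski give $\|Z\|_2\le36\sqrt{rV}$. Hence $P(Z\ge r/2)\le5184V/r$. ∎

Below, $e$ denotes a vector of $5m$ independent errors.

**LEMMA 3.** *Let $F$ be $(\eta,J)$-separable. Let $h=h(n)$ satisfy $h\ge1/n$, $h=o(w)$ and $nhJ(h^s)\ge1$. There is $C$, depending only on $\nu,s,\ell,\eta$, such that for all large $n$ some $T\in\mathcal T$ satisfies*
$$\max_iP\{W(T,i,3\ell;e)>Ch\}\le1/(2\ell^2).$$

PROOF. Write $\|R\|_D$ for the supremum of $|R|$ on $D$. Let $R$ be a polynomial of degree at most $d$, and let $D$ be an interval of length $w_j$ contained in an interval $D'$ of length $8w_j$. Markov's polynomial inequality and equivalence of norms give
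$$\|R'\|_D\le2d^2w_j^{-1}\|R\|_D,\qquad\max_{0\le r\le d}w_j^r\|R^{(r)}\|_{D'}\le c_d\|R\|_D. \tag{13}$$
Put
$$\lambda=3\ell,\qquad\delta_j=\lambda(4w_j)^s,\qquad A=\lceil\max(26,3/\eta)\rceil,\qquad\Lambda=\lceil2^sc_dA\rceil.$$
Let $G$ be the least power of two with $G\ge4d^2\Lambda$. Let $j_0$ be the least level with $w_{j_0}\ge C_0h$, where the constant $C_0\ge G$ is chosen below. Then $2^{j_0}\ge G$, $w_{j_0}<2C_0h$, and $j_0<j_1$ for large $n$.

For $j_0\le j<j_1$, form $\Psi_j$ by taking a net point within $1/2$ of $\phi_\theta*\kappa_{\delta_j}$ for each $\theta=l\delta_j$, where $l$ is an integer with $A\le|l|\le\Lambda$. Form $\Psi_{j_1}$ in the same way from the two monotone functions of Lemma 1(a) with $\theta=\pm12\delta_{j_1}$. All these shifts and bandwidths are at least $n^{-s}$ in absolute value and tend uniformly to zero. The net points therefore exist, and we have a rule $T\in\mathcal T$ for large $n$.

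*The good event.* Fix $i$. At every level, $i$ determines the cell containing $\tau=\tau_u$. Consider the at most seven cells of the window within three places of it. For each of their blocks and each selected $\phi_\theta$, apply Lemma 2 with $\delta=\delta_j$, once to $\phi_\theta$ centered at $\theta$ and once to $-\phi_\theta$ centered at zero. The hypotheses hold by (11) and the choice of the shifts.

Blocks contain $2^j/G$ observations, and $\delta_j\ge h^s$. The total failure probability at levels below $j_1$ is thus at most
$$\sum_{j\ge j_0}\frac{C_1}{2^jJ(h^s)}\le\frac{2C_1}{C_0},$$
where $C_1$ depends only on $G$ and $\Lambda$. Take $C_0=\max(G,8C_1\ell^2)$. At level $j_1$ the failure probability is $O(1/(nw^{2s+1}))=o(1)$. For large $n$, all these applications of Lemma 2 therefore succeed with probability at least $1-1/(2\ell^2)$. This event depends on $u$ only through $i$, and we work on it from now on.

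*The true candidate is accepted.* Take $u\in\mathcal U_i(\lambda)$, with components $f$ and $Q$. Let $P_-^0$ be the Taylor polynomial of degree $d$ of $f$ at $\tau$. Put $P_+^0=P_-^0+Q(\cdot-\tau)$ and $f_0=f-P_-^0$. Then
$$|f_0(x)|\le\lambda|x-\tau|^s,\qquad|f_0'(x)|\le\lambda|x-\tau|^{s-1}.$$
The cells considered at level $j$ lie in $I_j=[\tau-4w_j,\tau+4w_j]$. On each of them, $f_0$ has supremum norm and variation at most $\delta_j$. The residuals of $(\tau,P_-^0,P_+^0)$ are $e_r+f_0(t_r)$, so this candidate satisfies (5).

*Every accepted candidate is close.* Let $(t,P_-,P_+)$ be accepted, and put $R_\pm=P_\pm^0-P_\pm$. We prove by downward induction that, for $j_0\le j\le j_1$,
$$|t-\tau|\le w_j,\qquad\|R_\pm\|_{D_j^\pm(t)}\le A\delta_j. \tag{14}$$
Whenever the first inequality holds, $D_j^-(t)$ and $D_j^+(t)$ are among the cells considered, and they lie to the left and right of $\tau$, respectively. The residuals there are $e_r+f_0(t_r)+R_\pm(t_r)$.

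At $j=j_1$ the first inequality is automatic. Suppose the second fails for one sign. By (13), there is a block on which $R_\pm$ has constant sign and absolute value at least $13\delta_j$. On that block, $f_0+R_\pm$ is everywhere at least $12\delta_j$ or everywhere at most $-12\delta_j$. By monotonicity and Lemma 2, one of the two smoothed functions has block average above $1/2$. Its net point violates (5), a contradiction.

Now assume (14) at level $j$. Since $(P_+-P_-)^{(\nu-1)}(t)=0$, (13) gives
$$|Q^{(\nu-1)}(t-\tau)|\le2c_dA\delta_jw_j^{1-\nu},\qquad|b-Q^{(\nu)}(t-\tau)|\le2c_dA\delta_jw_j^{-\nu}.$$
For $|x|\le w$ and large $n$, (3) implies $|Q^{(\nu-1)}(x)|\ge|x|/(2\lambda)$ and $|Q^{(\nu)}(x)-\beta|\le2\lambda|x|$. Hence, with $C_2=C_2(\nu,s,\ell,\eta)$,
$$|t-\tau|\le C_2w_j^{s-\nu+1},\qquad|b-\beta|\le C_2w_j^{s-\nu}. \tag{15}$$
Let $j>j_0$. Because $C_2w^{s-\nu}\le1/2$ for large $n$, we obtain $|t-\tau|\le w_{j-1}$. By (13), also $\|R_\pm\|_{I_j}\le c_dA\delta_j\le\Lambda\delta_{j-1}$.

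Write $\delta=\delta_{j-1}$, and suppose that $\|R_\pm\|_{D_{j-1}^\pm(t)}>A\delta$ for one sign. Choose a block whose closure contains a point $x$ where this norm is attained. By (13) and the choice of $G$, the variation of $R_\pm$ on that block is at most $\delta/2$. A nearest integer $l$ to $R_\pm(x)/\delta$ satisfies $A\le|l|\le\Lambda$. On the block, $f_0+R_\pm$ stays within $2\delta$ of $l\delta$ and has variation at most $2\delta$. Lemma 2 shows that the test for $l\delta$ violates (5). This completes the induction.

Thus (15) holds at $j_0$ for every accepted candidate, and hence for the output of $T$. Since $w_{j_0}<2C_0h$, the lemma follows. ∎

**LEMMA 4.** *Let $g\in\mathcal G(\ell)$, assume (8), and let $e^{(a)}$ be the errors in training window $a$. For all $T$, $i$ and $a$,*
$$W(T,i,\ell;e^{(a)})\le W(T,i,2\ell;y^{(a)})\le W(T,i,3\ell;e^{(a)}),$$
$$\Gamma(3\ell;e^{(a)})\le\Gamma(2\ell;y^{(a)})\le\Gamma(\ell;e^{(a)}).$$

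PROOF. The training windows lie in $(0,1/(2\ell)]$, where $g=f$. Thus $y^{(a)}=e^{(a)}+f^{(a)}$ for a translate $f^{(a)}$ of $f$. Adding or subtracting $f^{(a)}$ preserves $\tau_u$ and $Q$, and increases the Hölder constant by at most $\ell$. Therefore
$$\mathcal U_i(\ell)\subset f^{(a)}+\mathcal U_i(2\ell)\subset\mathcal U_i(3\ell).$$
Take suprema and infima over these sets. ∎

**LEMMA 5.** *For fixed $F$ and $\ell$, the pilot is confirmed with probability tending to one, uniformly over $\mathcal G(\ell)$.*

PROOF. Since $q$ is odd, reversing the order of the errors changes the sign of $\nabla\varepsilon_i$. This variable is therefore symmetric. The function $\mu(x)=E\arctan(\nabla\varepsilon_i+x)$ is odd and continuously differentiable, with $0<\mu'\le1$.

The $k'$ terms in $U_i$ involve disjoint errors, and $k'\asymp v^{-2s}$. By Hoeffding's inequality, any given $3n$ such averages, with deterministic shifts, are all within $Cv^s\sqrt{\log n}$ of their means with probability tending to one. The bound is uniform in the shifts.

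If $|t_i-\tau|>(q+1)v$, every difference of $g$ entering $U_i(z)$ is $O(v^s)$, because $q>d$. With probability tending to one, we thus have
$$|U_i(z)|\le Cv^s\sqrt{\log n}\quad\text{for all such }i. \tag{16}$$

Next take any window and any $u\in\mathcal U_i(3\ell)$, and set $i^*=i-qk+k'$. In each difference entering $U_{i^*}$, only the last point lies beyond $\tau_u$, at a distance $x\in[v/4,v]$. The difference of $u$ is $Q(x)+O(v^s)$. It has the sign of $\beta_u$ and absolute value at least $cv^\nu$, uniformly in $u$. By monotonicity,
$$|U_{i^*}(e+u)|\ge\min_{\sigma=\pm1}\frac\sigma{k'}\sum_{r=i^*}^{i^*+k'-1}\arctan(\nabla e_r+\sigma cv^\nu).$$
Over all windows and all $u$, at most $2n$ averages occur on the right, each with mean $\mu(cv^\nu)$. Since $s>\nu$, there is $c'>0$ such that, with probability tending to one, $\Gamma(3\ell;e)\ge c'v^\nu$ for the errors of every window.

By Lemma 4, the threshold in (7) is then at least $c'v^\nu$. Taking a window with $\tau$ in its central interval also gives $\max_i|U_i(z)|\ge c'v^\nu$. Comparison with (16) shows that $|\tilde\tau-\tau|\le(q+1)v<w/16$. Every index occurring in (7) is therefore covered by (16), and (7) holds. ∎

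**LEMMA 6.** *There is $c_0=c_0(\nu,s)>0$ with the following property. For $0<h\le1/8$ and large $n$, there are $g_0,g_1,g_2\in\mathcal G(3)$ with*
$$\tau(g_1)-\tau(g_0)=c_0h^{s-\nu+1},\qquad\beta(g_2)-\beta(g_0)=c_0h^{s-\nu}.$$
*Each of $g_1,g_2$ differs from $g_0$ at no more than $nh$ design points, and by at most $h^s$.*

PROOF. Put $x=t-\lfloor n/2\rfloor/n$ and $\Delta=c_0h^{s-\nu+1}$, with $c_0\le1$. Let $\chi$ be a smooth function that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Define
$$\begin{aligned}\nu!\,g_0&=x_+^\nu,\\ \nu!\,g_1&=(x-\Delta)_+^\nu+\{x^\nu-(x-\Delta)^\nu\}\chi(x/h),\\ \nu!\,g_2&=(1+c_0h^{s-\nu})x_+^\nu-c_0h^{s-\nu}x^\nu\chi(x/h).\end{aligned}$$
The differences from $g_0$ are at most $Cc_0h^s$. They vanish outside $0<x<h$, an interval containing at most $nh$ design points.

For each smooth part, the derivative of order $d+1$ is supported in $0\le x\le h$ and is bounded by $Cc_0h^{s-d-1}$. The increment of its $d$th derivative over a distance $r$ is thus at most
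$$Cc_0h^{s-d-1}\min(r,h)\le Cc_0r^{s-d}.$$
Choose $c_0$ so that $Cc_0\le1$. ∎

PROOF OF THEOREM 1. For (a), we may assume (8). There are one or two windows whose centers lie strictly within $w/2$ of $\tau$; call them *proper*. On a proper window, $g$ belongs to some $\mathcal U_i(\ell)$. Since $N\ge1$, we have $10w\le1/\ell$, so proper windows are disjoint from the training windows. If $|\tilde\tau-\tau|<w/4$, the selected window is proper.

Let $e^{(0)}$ be the errors in one fixed proper window. If the pilot is confirmed but $|\tilde\tau-\tau|\ge w/4$, then (7) applies to every $t_i$ within $w/8$ of $\tau$. Together with Lemma 4, this gives
$$\Gamma(\ell;e^{(0)})<\min_{1\le a\le N}\Gamma(\ell;e^{(a)}).$$
By exchangeability, this event has probability at most $1/(N+1)\le\ell^{-2}$.

The empirical distribution function of $N$ independent, identically distributed variables is uniformly within $x$ of its expectation, except with probability $2e^{-2Nx^2}$ (Massart, 1990). Apply this with $x=1/(2\ell^2)$ to the variables $W(T,i,\ell;e^{(a)})$, for each $T$ and $i$. By (8), outside a training event of probability at most $\ell^{-2}$,
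$$P\{W(T,i,\ell;e)>\rho\}\le\frac1N\#\{a:W(T,i,\ell;e^{(a)})>\rho\}+\frac1{2\ell^2}$$
for all $T$, $i$ and $\rho$. At $T=\hat T$ and $\rho=\rho(\hat T)$, the right side is at most $3/(2\ell^2)$, by (6) and Lemma 4.

The pair $(\hat T,\rho(\hat T))$ depends only on the training data, which are independent of the proper windows. The conditional probability that $\hat T$ has error above $\rho(\hat T)$ on some proper window is therefore at most $3/\ell^2$. Adding the three failure probabilities proves (a).

For (b), let $h$, $C$ and $T$ be as in Lemma 3. By Hoeffding's inequality, with probability at least $1-me^{-N/(2\ell^4)}$, for every $i$ at most $N/\ell^2$ of the variables $W(T,i,3\ell;e^{(a)})$ exceed $Ch$. Lemma 4 then gives $\rho(\hat T)\le\rho(T)\le Ch$. In view of Lemma 5,
$$\sup_{g\in\mathcal G(\ell)}P(\hat\rho_\ell>Ch)\to0. \tag{17}$$

By Lemma 1(b), we may take $h=\{64/(nI_0)\}^{1/(2s+1)}$ for any $0<I_0<I(F)$. This proves the first assertion. It also proves the second, since $\eta=1/4$ and $C$ does not depend on $I_0$.

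Lemma 1(a) and $H^2\le2$ give, for every $F$,
$$1/(2n)\le h_n=O(n^{-1/(2s+1)}). \tag{18}$$
There are three cases in the last assertion.

- If $I(F)<\infty$, the Cauchy–Schwarz inequality applied to $(\sqrt p)'$ gives $H^2(\theta)\le I(F)\theta^2/4$. Hence $h_n\asymp n^{-1/(2s+1)}$, and the first assertion suffices.
- If $F$ has an atom, use Lemma 1(c) and (17) with $h=4/(n\pi_0^2)$. This is $O(h_n)$ by (18).
- Under (A1) and (A2), use Lemma 1(d) and (17) with $h=2048B_0^2h_n$. The hypotheses of Lemma 3 follow from (18) and $2nh_n\bar H^2((2h_n)^s)\ge1$. ∎

PROOF OF THEOREM 3. Use Lemma 6 with $h=h_n/4$, which tends to zero by (18). For $h<h'<h_n$, definition (4) gives $nh\bar H^2(h^s)<h/h'$. Thus $nh\bar H^2(h^s)\le1/4$.

Squared Hellinger distance is subadditive over products. The laws of the data under $g_1$ and $g_2$ are therefore each within total variation distance $1/2$ of the law under $g_0$. Every test for either pair has an error probability of at least $1/4$. Apply this to the test that chooses the parameter value nearer the estimate, and take $c=c_04^{-(s-\nu+1)}/2$. The order of $h_n$ when $I(F)<\infty$ was established above. ∎

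PROOF OF THEOREM 4. For (a), take $\varphi=\omega$ in the proof of Lemma 1(d). Then (12) holds without (A2), and we obtain bounded functions $\phi_\theta$ satisfying (11). Lemma 3 uses membership in $\Phi$ only to find net points. Adjoin to $\Psi$ the functions $\phi_{l\delta}*\kappa_\delta$, whenever defined, for
$$\delta=3\ell(4w_j)^s,\qquad j\le j_1,\qquad\ell\le\log n,\qquad1\le|l|\le\log n.$$
There are $O(\log^3n)$ of these, so the proofs of Theorems 1 and 2 apply unchanged.

For (b), let $\chi_0=1_{[0,1/2)}-1_{[1/2,1)}$. For signs $\xi_{jr}=\pm1$, define a density on $[0,1)$ by
$$p_\xi(x)=1+\sum_{j\ge1}4^{-j}\sum_{r=0}^{256^j-1}\xi_{jr}\chi_0(256^jx-r).$$
This density and its partial sums take values in $[2/3,4/3]$ on their support. Their Hellinger distances from their translates are therefore comparable to the $L^2$ distances.

Count the constant term as level zero. Level $j$ has height $4^{-j}$ and $O(256^j)$ jumps, so a shift by $\theta$ changes it by at most $C4^{-j}\min(1,16^j|\theta|^{1/2})$ in $L^2$. Summation gives $H^2(\theta)\le C|\theta|^{1/2}$. For the partial sum $\bar p$ through level $j$, it gives
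$$H_{\bar p}^2(\theta)\le C16^j|\theta|. \tag{19}$$

For the reverse bound, let $\theta>0$ be small, and take the largest $j$ with $256^{-j}\ge2\theta$. Suppose that $x$ lies within $\theta$ to the right of the midpoint of a level-$j$ interval. Coarser levels contribute nothing to $p_\xi(x)-p_\xi(x-\theta)$. Level $j$ contributes $\pm2\cdot4^{-j}$, and finer levels contribute at most $(2/3)4^{-j}$ in absolute value. Such points have total length $256^j\theta$, so $H^2(\theta)\ge c16^j\theta\ge c'\theta^{1/2}$. Hence (A1) holds and $h_n\asymp n^{-2/(s+2)}$.

Now draw the signs independently and uniformly. Condition on those through a level $j$ to be chosen, and put $\sigma=256^{-j}$. Let $M_r$ be the resulting mixture law of $r$ errors. Let $K_r$ be its Kullback–Leibler divergence from $\bar p^{\otimes r}$. The density $\bar p$ is constant on every interval of a finer level. For two independent completions $\xi,\xi'$ of the signs, orthogonality therefore gives
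$$\int\frac{p_\xi p_{\xi'}}{\bar p}=1+Z,\qquad Z=\sum_{j'>j}\sum_ac_{j'a}\xi_{j'a}\xi'_{j'a},\qquad0\le c_{j'a}\le\tfrac32\,4096^{-j'}.$$
Here $\sum c_{j'a}^2\le\sigma^2$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,
$$K_r\le\log E(1+Z)^r\le\log Ee^{rZ}\le r^2\sigma^2/2.$$

The increment $K_r-K_{r-1}$ is the expected divergence from $\bar p$ of the conditional law of error $r$ given its predecessors. By exchangeability and convexity, these increments are nonnegative and nondecreasing.

Take $g_0,g_1$ from Lemma 6, and suppose they differ at $r\le nh$ design points. Then
$$K_n-K_{n-r}\le(r/n)K_{2n}\le2n^2h\sigma^2.$$
The left side is the divergence of $M_n$ from the law in which those $r$ errors are replaced by independent draws from $\bar p$. After this replacement, (19) bounds the squared Hellinger distance between the two data laws by $Cnh^{s+1}\sigma^{-1/2}$. By Pinsker's inequality and the triangle inequality, the original mixture laws under $g_0$ and $g_1$ are at total variation distance at most
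$$2(n^2h\sigma^2)^{1/2}+(Cnh^{s+1}\sigma^{-1/2})^{1/2}.$$

Choose $j$ so that $\sigma\asymp(h^s/n)^{2/5}$. Both expressions under the square roots are then $O(n^{6/5}h^{1+4s/5})$. With $h=c_1n^{-6/(4s+5)}$ and $c_1$ small, the distance is at most $1/2$. This remains true after averaging over the conditioned signs. The testing argument of Theorem 3 now gives, for all large $n$,
$$E_\xi\max_{a=0,1}P_{g_a,p_\xi}\big\{|\tau_n^*-\tau(g_a)|\ge c_0h^{s-\nu+1}/2\big\}\ge\tfrac14.$$
The law of $\xi$ does not depend on $n$. By the reverse Fatou lemma, there is a fixed $\xi$ for which the limit superior of this maximum is at least $1/4$. ∎
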